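# Identification of genetic networks of bounded indegree by pairwise elimination

Claude

*Autonomous unpublished manuscript*

**Abstract**

Akutsu, Kuhara, Maruyama and Miyano proved that a boolean genetic network with $n$ genes and indegree at most $D$ can be identified by $O(n^{2D})$ experiments of cost at most $2D$, and that $\Omega(n^D)$ experiments of bounded cost are necessary. This paper gives a simpler proof of their theorem. Candidate rules for a gene are compared two at a time, and each experiment deletes one of them. The argument treats all $D$ at once, has no case analysis, and gives the stronger bound $O(n^{D+1})$. As a supplement, we refine it to close the gap in the theorem. For every constant cost bound of at least $2D$, the optimal number of experiments is $\Theta(n^{D+1/2})$, and it is $\Theta(n^{2D})$ if all experiments must be chosen in advance.

*Keywords:* Genetic network; Boolean network; Exact identification; Adaptive strategy

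## 1. Introduction

One way to learn how genes regulate one another is to force a few of them on or off and observe the others. Such experiments are expensive, and an organism survives only a few simultaneous changes. One therefore wants to limit both the number of experiments and their *cost*, the number of genes forced in each.

Akutsu, Kuhara, Maruyama and Miyano [1] studied this problem for boolean networks which may contain cycles. Their main result [1, Theorem 5] gives the bounds $O(n^{2D})$ and $\Omega(n^D)$ for networks of indegree at most $D$. The purpose of this paper is to prove that result more simply.

The upper bound in [1] rests on a characterization: a candidate rule is correct if and only if it agrees with every experiment on its inputs and $D$ further genes. This is proved for $D=2$ in three cases, according to how the candidate's inputs overlap the true ones. A related argument for synchronous networks [2] shows that data containing every assignment to every $2D$ genes leave a unique consistent rule, which is then found by a search. In the terminology of [5], both arguments use an *equivalent set*, a family of tests separating all pairs of candidates.

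Our proof needs no characterization, uniqueness lemma or consistency test. It takes any two candidates, makes them disagree, and deletes the one that the observation contradicts. The only thing to verify is that the true rule is never deleted. Since most pairs of candidates are never compared, the bound improves as well. We retain from [1] the device of fixing the inputs of two rules at once, and Proposition 4 shows that the resulting cost $2D$ is unavoidable. For the $\Omega(n^D)$ bound we keep the construction of [1], and only replace its separate counts for different costs by a single count.

For example, suppose that the rule of a gene $v$ is one of $a$, $\neg b$ and $c$. We force $a=b=1$, so that the first two candidates disagree. If $v$ shows 1 we delete $\neg b$, and otherwise we delete $a$. When the true rule is $c$ this observation may be meaningless, but then either deletion is harmless. A second experiment compares the survivor with $c$.

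Elimination of hypotheses is a standard idea in learning from queries [3]. Ideker, Thorsson and Karp [6] used it in a heuristic which chooses perturbations to discriminate among candidate genetic networks. Angluin et al. [4] studied a different model, in which the network is acyclic, the cost is unrestricted and only one output is visible. We know of no earlier statement of the bounds in the last column of Table 1.

**Table 1.** Number of experiments for indegree at most $D$ and cost at most a constant $C\ge 2D$.

| Strategy | Bounds in [1] | Section 3 | Section 4 |
|---|---|---|---|
| Non-adaptive | $\Omega(n^D)$, $O(n^{2D})$ | $\Omega(n^D)$, $O(n^{2D})$ | $\Theta(n^{2D})$ |
| Adaptive | $\Omega(n^D)$, $O(n^{2D})$ | $\Omega(n^D)$, $O(n^{D+1})$ | $\Theta(n^{D+1/2})$ |

Section 3 contains the whole proof of the theorem of [1]. It does not depend on Section 4.

## 2. The boolean model

We use the model of [1]. Let $V$ be a set of $n$ genes. A *global state* is a vector $x\in\{0,1\}^V$. A *rule* is a function $f:\{0,1\}^V\to\{0,1\}$, and its *inputs* are the genes on which it actually depends. A *genetic network* assigns to each gene $v$ a rule $f_v$ which does not have $v$ as an input. The *indegree* of $v$ is the number of inputs of $f_v$. Cycles are allowed.

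An *experiment* fixes some genes to 0 (disruption) or 1 (overexpression). Its *cost* is the number of fixed genes. The *invariant* genes and their values are defined inductively:

1. A fixed gene is invariant, with the value to which it is fixed.
2. An unfixed gene $v$ is invariant, with value $b$, if $f_v(x)=b$ for every $x$ that agrees with the genes already found to be invariant.

The experiment returns an *observed state*, in which each invariant gene shows its value and the other genes show arbitrary values. In particular:

> $(*)$ If an experiment fixes all inputs of $f_v$ as in $x$ and leaves $v$ unfixed, then $v$ shows $f_v(x)$.

A *strategy* is a deterministic procedure which performs experiments and outputs a network. It *identifies* the networks of indegree at most $D$ if its output is correct for every such network and all permitted observations. It may choose each experiment in the light of earlier observations, and it is *non-adaptive* if it does not. Throughout, $D\ge1$ and $C$ are constants and $n$ is sufficiently large.

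## 3. Lower and upper bounds on the number of experiments

We begin with the lower bound.

**Proposition 1.** *Identification with cost at most $C$ requires $\Omega(n^D)$ experiments in the worst case.*

**Proof.** Choose a gene $c$. For each $D$-element set $S\subseteq V\setminus\{c\}$, let $G_S$ have the rule $\bigwedge_{s\in S}\neg s$ at $c$ and the constant 1 elsewhere. Answer every experiment as if $c$ had the constant rule 0 and all other genes the constant rule 1. This answer is correct for $G_S$ unless the experiment disrupts all of $S$, so it excludes at most $2^C$ of the networks. The strategy cannot stop while two of them remain. Hence it performs at least $\bigl(\binom{n-1}{D}-1\bigr)/2^C$ experiments. □

For the upper bound, let $N\le 2^{2^D}n^D$ be the number of rules with at most $D$ inputs.

**Proposition 2.** *A network of indegree at most $D$ can be identified by at most $nN=O(n^{D+1})$ experiments of cost at most $2D$.*

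**Proof.** For each gene $v$, list the rules which have at most $D$ inputs and do not depend on $v$. While the list contains two rules $f\neq g$, choose $x$ with $f(x)\ne g(x)$ and fix the inputs of $f$ and $g$ as in $x$. Delete the one rule of the two whose value at $x$ differs from the value shown by $v$. By $(*)$, the rule $f_v$ is never deleted. Hence it alone remains after fewer than $N$ experiments. □

The theorem follows, including the non-adaptivity and polynomial running time of the strategy in [1].

**Theorem 3** ([1, Theorem 5]). *A genetic network of indegree at most $D$ can be identified, non-adaptively and in polynomial time, by $O(n^{2D})$ experiments of cost at most $2D$. If the cost is bounded by a constant, every strategy needs $\Omega(n^D)$ experiments in the worst case.*

**Proof.** There are only $O(n^{2D})$ experiments of cost at most $2D$. Perform them all, and let the procedure of Proposition 2 look up its observations. Each of its at most $nN$ steps finds $x$ by trying at most $2^{2D}$ assignments. The lower bound is Proposition 1. □

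Note that the elimination for $v$ assumes nothing about the other genes. As in [1], it therefore finds the rule of every gene of indegree at most $D$, even if other genes have larger indegree or the network has no stable state.

## 4. Tight bounds

The lower bounds of this section use the following networks. There are $m$ disjoint pairs of genes $\{a_i,b_i\}$, called *switches*, in which each gene copies the other. Some further genes are *reporters*. A reporter $v$ has the rule $\bigoplus_{i\in S_v}a_i$, where $S_v$ is a $D$-element subset of $\{1,\dots,m\}$. All remaining genes have the constant rule 1. Only the sets $S_v$ are unknown.

An experiment *touches* a switch if it fixes at least one of its genes, and it *covers* a set of switches if it touches all of them. An experiment of cost at most $C$ covers at most $2^C$ sets.

Both genes of a touched switch are invariant. Neither gene of an untouched switch is invariant, since each would need the other to become invariant first; we let both show 0. The values shown by all genes other than unfixed reporters then do not depend on the sets $S_v$. For an unfixed reporter $v$ we have:

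> $(**)$ If the experiment covers $S_v$, then $v$ shows the parity of $S_v$, that is, the sum modulo 2 of the values of $a_i$ for $i\in S_v$. Otherwise $v$ is not invariant and may show either value.

### 4.1. Cost and non-adaptive strategies

We first show that the non-adaptive strategy of Theorem 3 is optimal in cost and, up to a constant factor, in the number of experiments.

**Proposition 4.** *Identification is impossible with cost less than $2D$. A non-adaptive strategy of cost at most $C$ needs $\Omega(n^{2D})$ experiments.*

**Proof.** Take one reporter $v$ and $m=\lfloor (n-1)/2\rfloor$ switches. Suppose that the strategy never covers a certain set $W$ of $2D$ switches. Split $W$ into $D$-element sets $S$ and $T$. Each experiment covers at most one of them. Whenever $v$ is unfixed, let it show the parity of the covered one, or 0 if neither is covered. By $(**)$, these answers fit both $S_v=S$ and $S_v=T$, so the strategy fails.

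No experiment of cost less than $2D$ covers such a set $W$, which proves the first claim. A non-adaptive strategy must cover every such set, which takes at least $\binom{m}{2D}/2^C$ experiments. □

### 4.2. Adaptive strategies

The experiment which compares $f$ and $g$ in Proposition 2 can be chosen independently of $v$. It then serves every gene whose list contains both rules.

**Proposition 5.** *A network of indegree at most $D$ can be identified by $O(n^{D+1/2})$ experiments of cost at most $2D$.*

**Proof.** Let $k=\lceil\sqrt n\,\rceil$, and divide the $N$ rules into $\lceil N/k\rceil$ groups of size at most $k$. Perform the comparing experiment for every pair of rules in the same group. This takes at most $N(k-1)/2\le N\sqrt n/2$ experiments.

Now run the elimination for each gene, comparing two rules from the same group whenever possible. These steps use recorded observations and leave at most one rule per group. Fewer than $N/k$ new experiments then finish the gene. The total is at most $N\sqrt n/2+nN/k\le\frac32N\sqrt n$. □

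For a matching lower bound, we give the reporters long lists of candidates such that any two candidates occur together in only a few lists. The lists come from the polynomial designs used by Nisan and Wigderson [7].

**Proposition 6.** *Identification with cost at most $C$ requires $\Omega(n^{D+1/2})$ experiments in the worst case.*

**Proof.** By Bertrand's postulate there is a prime $q$ with $\sqrt n/4\le q\le\sqrt n/2$. Take $q^2$ switches and one reporter for each point $(s,t)\in\mathbb F_q^2$. This uses $3q^2\le n$ genes.

The number $M=\binom{q^2}{D}$ of $D$-element sets of switches satisfies $q\le M\le q^{2D}$. We can therefore assign to these sets $S$ distinct polynomials $P_S$ over $\mathbb F_q$ of degree less than $2D$, in such a way that all $q$ constant polynomials are used. Give the reporter $(s,t)$ the list
$$L_{(s,t)}=\{S \mid P_S(s)=t\}.$$
The constant polynomials make every list nonempty. Each set lies in exactly $q$ lists, so the total length of the lists is $Mq$. Two distinct sets $S,T$ lie together in fewer than $2D$ lists, because $P_S-P_T$ has fewer than $2D$ roots.

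Answer an experiment as follows for each unfixed reporter $v$. If the experiment covers no member of $L_v$, let $v$ show 0. Otherwise keep one covered member, let $v$ show its parity, and delete the other covered members from $L_v$.

No list becomes empty. By $(**)$, every choice of one set $S_v$ from each current list gives a network consistent with all answers so far. Different choices give different networks. Hence the strategy cannot stop until every list has length one, which requires $Mq-q^2$ deletions.

Within one experiment, a deletion is specified by the deleted set, the kept set, and a list containing both. The two sets are distinct and covered, so the experiment causes at most $2^C\cdot2^C\cdot 2D$ deletions. The number of experiments is thus at least
$$\frac{Mq-q^2}{2D\cdot4^C}=\Omega(q^{2D+1})=\Omega(n^{D+1/2}).\qquad\square$$

Theorem 3 and Propositions 4–6 together give the following.

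**Theorem 7.** *For constants $D\ge1$ and $C\ge2D$, the optimal worst-case number of experiments of cost at most $C$ for identifying a genetic network of indegree at most $D$ is $\Theta(n^{D+1/2})$. For non-adaptive strategies it is $\Theta(n^{2D})$.*

## 5. Concluding remarks

The upper bounds use only property $(*)$. They therefore hold under any model of observation in which an unfixed gene obeys its rule once all its inputs are fixed.

Proposition 6, in contrast, concerns deterministic strategies and uses the full freedom that the model of [1] gives to non-invariant genes. We have not determined the optimal number of experiments for randomized strategies, or for a model in which a stable state is observed whenever one exists.

## References

[1] T. Akutsu, S. Kuhara, O. Maruyama, S. Miyano, Identification of genetic networks by strategic gene disruptions and gene overexpressions under a boolean model, Theoret. Comput. Sci. 298 (2003) 235–251.

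[2] T. Akutsu, S. Miyano, S. Kuhara, Identification of genetic networks from a small number of gene expression patterns under the Boolean network model, Proc. Pacific Symp. on Biocomputing, 1999, pp. 17–28.

[3] D. Angluin, Queries and concept learning, Machine Learning 2 (1988) 319–342.

[4] D. Angluin, J. Aspnes, J. Chen, Y. Wu, Learning a circuit by injecting values, Proc. 38th ACM Symp. on Theory of Computing, 2006.

[5] N.H. Bshouty, A. Costa, Exact learning of juntas from membership queries, arXiv:1706.06934, 2017.

[6] T.E. Ideker, V. Thorsson, R.M. Karp, Discovery of regulatory interactions through perturbation: inference and experimental design, Proc. Pacific Symp. on Biocomputing, 2000.

[7] N. Nisan, A. Wigderson, Hardness vs randomness, J. Comput. System Sci. 49 (1994) 149–167.
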